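# Sharp Batch-Size Thresholds for Minibatch Acceptance Tests with Small Random-Walk Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minibatch Barker test of Seita, Pan, Chen and Canny can be run with as small a batch as one likes by shrinking the proposal. We determine how far this can go before the chain loses the posterior. We consider $N$ data points, smooth log-concave posteriors in fixed dimension, and batches of size $1\ll b\ll N$. Proposals are bounded symmetric steps of order $\sqrt b/N$ that meet the test's variance condition with a margin. If the score has more than three moments, its skewness displaces the stationary law by an explicit multiple of $\sqrt N/b$ posterior standard deviations. The test therefore needs $b\gg\sqrt N$ even for a biased coin. Changing only the correction variable and the variance threshold lowers this to $b\gg N^{1/(p-1)}$ under $p\ge3$ moments; a shifted exponential variable reaches $N^{1/4}$ when $p=5$. The exponent $1/(p-1)$ is optimal in the worst case. For a two-point proposal in the Gaussian location model, it cannot be improved by any memoryless test that samples the data uniformly and keeps its acceptance rate bounded below.

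## 1 INTRODUCTION

A Metropolis-Hastings step for a posterior on $N$ observations normally reads all of them. Minibatch tests try to decide from a small random subset. Seita et al. (2016) do this by letting subsampling noise supply part of the randomness in the rule of Barker (1965). They top up the noise to unit variance, add a correction variable that makes the total nearly logistic, and accept if the resulting log ratio is positive. The batch has only to bring the noise variance below one, so shorter proposals allow smaller batches.

Shorter proposals also make the chain more sensitive to errors in the test. With batch size $b$, the test admits steps of order $\sqrt b/N$, and a random walk needs about $N/b$ of them to cross the posterior. Seita et al. bound the error of one test by $O(b^{-1/2})$ and pass to the stationary law through a contraction assumption. Even if contraction at rate $b/N$ is granted, the resulting bound is small only for $b\gg N^{2/3}$. This leaves open how large the batch must be, and whether another correction could do better. Their Appendix B conjectures that a skewed correction would not help and would probably force a narrower Gaussian.

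We answer both questions for small, bounded, symmetric random-walk steps. The first two results below assume a smooth log-concave posterior in fixed dimension and a margin in the variance condition (Section 2.1).

- **The Barker test needs $b\gg\sqrt N$.** For scores with more than three moments, we find the limiting stationary law for every correction variable. It is displaced by a multiple of $\sqrt N/b$ posterior standard deviations. For the Barker test the multiple is nonzero already for a biased coin (Theorem 1 and Corollary 1).
- **A skewed correction is polynomially better.** For scores with $p\ge3$ moments, we construct a correction for which $b\gg N^{1/(p-1)}$ suffices. For $p\le5$ it is a shifted exponential, used with a Gaussian about $2.75$ times *wider* than the original (Theorem 2). This contradicts the conjecture above.
- **The exponent $1/(p-1)$ is optimal.** We prove a matching worst-case lower bound for a two-point proposal in the Gaussian location model. It covers all memoryless tests with uniform sampling and acceptance rate bounded below, including inexact and sequential ones (Theorem 3).

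The theorems also cover tempering, and steps shorter than the variance condition requires. Such steps can substitute for batch size, but they increase the number of passes over the data in the same proportion.

## 2 PRELIMINARIES

Let $K\ge1$ be the temperature and put $n=N/K$. The target on $\mathbb R^d$ is
$$\pi_n(\theta)\propto e^{n\bar\ell(\theta)},\qquad \bar\ell=\frac1N\sum_{i=1}^N\ell_i,\qquad \ell_i(\theta)=\log p(x_i|\theta)+\frac1n\log p_0(\theta).$$
For a symmetric proposal $\theta\to\theta'$, let $\Lambda_i=n(\ell_i(\theta')-\ell_i(\theta))$. The log acceptance ratio $\Delta$ is the average of the $\Lambda_i$. We study the following test, whose parameters are a threshold $\sigma>0$ and the law of a real variable $X$.

> **Algorithm 1.**
> 1. Draw $b\ge2$ indices uniformly with replacement.
> 2. For the current batch, of size $b'$, let $\Delta^*$ be the mean of the $\Lambda_i$ and let $s^2=b'^{-2}\sum(\Lambda_i-\Delta^*)^2$.
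> 3. While $s^2\ge\sigma^2$, draw $b$ more indices and recompute $\Delta^*$ and $s^2$.
> 4. Draw $Z\sim\mathcal N(0,1)$ and $X$ independently. Accept if $\Delta^*+\sqrt{\sigma^2-s^2}\,Z+X>0$.

With Gaussian noise of known variance, the acceptance probability would be
$$G(\Delta)=\Pr(\Delta+\sigma Z+X>0).$$
This function has bounded derivatives of all orders, and $G'>0$. We call a function $g$ *balanced* if $g(x)=e^xg(-x)$, which is the condition for detailed balance.

Seita et al. take $\sigma=1$ and tabulate $X$ so that $G$ is close to $S(x)=1/(1+e^{-x})$. They report a uniform error of $8.9\times10^{-4}$. They also enlarge the batch when an estimated Berry-Esseen bound exceeds a tolerance. We omit that check and return to it in Section 3.2.

### 2.1 NOTATION AND ASSUMPTIONS

We consider a sequence of problems with $n\to\infty$, keeping $d$, $\sigma$ and the law of $X$ fixed. The proposal is
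$$\theta'=\theta+hU,\qquad h=\frac1n\sqrt{\frac bL},\qquad L\ge1,$$
where $U$ has a fixed law. Taking $L=1$ gives the longest steps, up to a constant, that a batch of size $b$ supports. Put
$$m=bL,\qquad \varepsilon=\sqrt n\,h=\frac b{\sqrt{nm}}.$$
Thus $\varepsilon$ is the step length on the scale of the posterior. Diffusing a unit distance on that scale takes order $\varepsilon^{-2}$ steps, and $b\varepsilon^{-2}=Ln$. At temperature one, $L$ therefore counts passes over the data per unit of diffusion time.

Write $\mathbb E_i$ and $\|\cdot\|_p$ for the mean and the $L^p$ norm over a uniform index $i$. Let $s_i=\nabla\ell_i-\nabla\bar\ell$ be the centered score. Our assumptions involve a real $p\ge3$ and constants $M,v_0$ that do not depend on $n$.

- **(A1)** $\bar\ell$ is concave with maximizer $\hat\theta$. Its Hessian is bounded by $M$ and is $M$-Lipschitz, and $-\nabla^2\bar\ell(\hat\theta)\to J\succ0$.
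- **(A2)** $\|s_i(\theta)\|_p\le M$ and $\|s_i(\theta)-s_i(\theta')\|_p\le M|\theta-\theta'|$ for all $\theta,\theta'$.
- **(A3)** $U$ is bounded and symmetric, with covariance $\Gamma\succ0$. For all $\theta$ and all $u$ in the support of $U$, we have $\mathbb E_i(u\cdot s_i(\theta))^2\le v_0<\sigma^2$.
- **(A4)** $m\to\infty$ and $\varepsilon\to0$.

Logistic regression with bounded covariates, a Gaussian prior and nonsingular limiting information satisfies (A1) and (A2) for every $p$. The inequality in (A3) is the variance condition of the test with a margin, and it can be met by rescaling $U$.

Our limit theorems hold for every choice of stationary laws. A stationary law exists for large $n$ if $U$ has a density bounded below near zero, or if $d=1$ and $U=\pm u$ (Appendix A.6). We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The letters $c,C$ denote positive constants that do not depend on $n$.

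By (A1) and dominated convergence, $\sqrt n(\theta-\hat\theta)\Rightarrow\mathcal N(0,J^{-1})$ under $\pi_n$. A correct sampler must reproduce this limit.

### 2.2 RELATED WORK

Korattikara et al. (2014) and Bardenet et al. (2014) base the decision on sequential hypothesis tests. Bardenet et al. (2017, Section 6.3) propose exchanging acceptance noise for subsampling noise. Heikkilä et al. (2019) fit the logistic correction more accurately, and Mauri and Zanella (2024) study the tolerance of Barker's rule to symmetric and Gaussian noise. The bias found here is not removed by a better fit to the logistic law.

The closest work is that of Zhang, Cooper and De Sa (2020). They prove that every inexact stateless test fails on some target and proposal, because a small directional error accumulates along a long path. They demonstrate this numerically for the Barker test. The same mechanism operates here, and we determine its size on ordinary posteriors and how far it can be reduced. They also give an exact test that uses bounds on the individual terms, with a matching batch-size lower bound for exact tests. Our lower bound does not require exactness, and our test uses no such bounds. Johndrow et al. (2020) bound the total cost of subsampling chains by comparing two datasets. We also compare two datasets, but obtain a constraint on the batch size.

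The exponential correction is a version of the penalty method of Ceperley and Dewing (1999), whose treatment of non-Gaussian noise assumes that odd cumulants vanish. They note that a linear acceptance function would be unbiased, an idea going back to Kennedy and Kuti (1985). We use the fact that, for small steps, only the odd part of $G$ need be nearly linear, and only near zero.

Two of our tools are familiar in other settings. Götze and Hipp (1978) expand smooth functions of sums under moment conditions. Negrea et al. (2022) derive Ornstein-Uhlenbeck limits for stochastic gradient methods.

## 3 THE BIAS OF THE BARKER TEST

### 3.1 THE LIMITING STATIONARY LAW

**Theorem 1.** *Assume (A1)–(A4) with $p>3$, and suppose that $\mathbb E_i(u\cdot s_i(\hat\theta))^3\to T(u)$ for every $u$. Define*
$$\lambda_n=\Big(1-\frac3{2b}\Big)\frac{\sqrt n}{bL},\qquad \kappa=\frac{G(0)}{2G'(0)},\qquad \mu=-\frac{G'''(0)}{3G'(0)}\,(\Gamma J)^{-1}\,\mathbb E[U\,T(U)].$$
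*Let $\theta$ be drawn from a stationary law of the chain that uses Algorithm 1.*

*(a) If $\lambda_n\to\lambda<\infty$, then $\sqrt n(\theta-\hat\theta)\Rightarrow\mathcal N(\lambda\mu,\kappa J^{-1})$.*

*(b) If $\lambda_n\to\infty$, then $\sqrt n(\theta-\hat\theta)/\lambda_n\to\mu$ in probability.*

*Proof.* See Section 6.3. ∎

A balanced $G$ has $G'(0)=G(0)/2$, so $\kappa=1$ and the limiting covariance is correct. Balance does not control the mean. For the logistic function, $S'(0)=1/4$ and $S'''(0)=-1/8$, so the scalar factor in $\mu$ is $1/6$. The tabulation error is too small to cancel it.

**Lemma 1.** *If $\sigma=1$ and $\sup|G-S|\le10^{-3}$, then $G'''(0)<-0.01$.*

*Proof.* See Appendix A.1. ∎

### 3.2 A BERNOULLI EXAMPLE

Let $x_i\in\{0,1\}$ and $\ell_i(\theta)=\theta x_i-\log(1+e^\theta)$. Suppose that the fraction of ones tends to $q\in(0,1)$, with $q\ne1/2$. Then
$$s_i=x_i-\bar x,\qquad J=q(1-q),\qquad T(u)=u^3J(1-2q),$$
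and (A1) and (A2) hold for every $p$. For laws on the line, let $\operatorname{dist}(\nu,\pi)$ be the supremum of $|\nu(I)-\pi(I)|$ over intervals $I$.

**Corollary 1.** *In this model assume (A3), (A4), $\sigma=1$ and $\sup|G-S|\le10^{-3}$, and let $\nu_n$ be stationary. If $bL=O(\sqrt n)$, then $\liminf\operatorname{dist}(\nu_n,\pi_n)>0$. If $bL=o(\sqrt n)$, then $\operatorname{dist}(\nu_n,\pi_n)\to1$.*

*Proof.* Lemma 1 and $\mathbb EU^4>0$ give $\mu\ne0$. Apply Theorem 1 along subsequences on which $\lambda_n$ converges in $(0,\infty]$. ∎

For a sense of scale, take $U=\pm u$ with $u^2J=1/2$, and set $q=0.1$, $n=10^6$, $b=100$ and $L=1$. With the logistic constants, the limit formula gives a displacement of about $2.2$ posterior standard deviations. The main comparisons of Seita et al. are tempered to $n\le1000$ and have mean batch sizes above $100$, so they lie on the safe side of the threshold.

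Their Berry-Esseen check does not change Corollary 1 when $L$ is bounded. With standardized sample moments and a fixed tolerance, it fires on a large batch only if the batch frequency is near $0$ or $1$. That event has probability $O(e^{-cb})$, which is absorbed by the remainder in Lemma 3 below.

## 4 A SKEWED CORRECTION DISTRIBUTION

Theorem 1 suggests looking for a balanced $G$ with $G'''(0)=0$. The symmetry $G(x)+G(-x)=1$ must then be given up, since together with balance it forces $G=S$.

Let $E$ be standard exponential, and let $\sigma_*\approx2.75$ be the unique positive root of
$$2\sigma\,\Phi(-\sigma/2)=3\,\phi(\sigma/2).$$

**Lemma 2.** *For every $k\ge1$ there are $\sigma>0$ and $X$ such that $G$ is balanced and*
$$G^{(3)}(0)=G^{(5)}(0)=\dots=G^{(2k+1)}(0)=0.$$
*For $k=1$ one may take $\sigma=\sigma_*$ and $X=E-\sigma_*^2/2$.*

*Proof.* See Appendix A.2. ∎

**Theorem 2.** *For every $p\ge3$ there are $\sigma$ and $X$, depending only on $p$ and with $G$ balanced, for which the following holds. Assume (A1)–(A4) and*
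$$bL\big/n^{1/(p-1)}\to\infty.$$
*Then Algorithm 1 reads $(1+o(1))b$ points per test on average, and its stationary laws satisfy $\sqrt n(\theta-\hat\theta)\Rightarrow\mathcal N(0,J^{-1})$. For $p\le5$ one may take $\sigma=\sigma_*$ and $X=E-\sigma_*^2/2$.*

*Proof.* See Section 6.3. ∎

The exponential correction also moves faster. At a fixed relative margin $v_0/\sigma^2$, the limiting mean squared jump per data point read is proportional to $\sigma^2G(0)$. This is about $0.5$ for the Barker test, and $2\sigma_*^2\Phi(-\sigma_*/2)\approx1.28$ for the exponential correction.

## 5 A LOWER BOUND FOR GENERAL TESTS

Take the Gaussian location model $\ell_i(\theta)=-(x_i-\theta)^2/2$, whose posterior is $\mathcal N(\bar x,1/n)$. Let $\mathcal D_p$ be the class of datasets of size $N$ with $\|x_i-\bar x\|_p\le1$. Use the proposal $\theta\pm uh$ for a fixed $u>0$, so that the chain lives on $uh\mathbb Z$.

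A *test* is now any randomized procedure that knows the model, the tuning parameters and $\theta,\theta'$. It reads data at independent uniform indices, stops at a time of its choosing, and accepts or rejects. It keeps no memory between proposals.

Fix $\alpha_0>0$. Call a test *admissible* if, for every dataset in $\mathcal D_p$ and every proposed move with $|\Delta|\le1$, it reads at most $2b$ points on average and accepts with probability at least $\alpha_0$.

For each dataset choose any stationary law $\nu_n$, and let $\mathrm{Err}_n$ be the supremum of $\operatorname{dist}(\nu_n,\pi_n)$ over $\mathcal D_p$. Set $\mathrm{Err}_n=1$ if some dataset has no stationary law.

**Theorem 3.** *Let $p\ge3$ and consider any sequence of admissible tests.*

*(a) If $bL=O(n^{1/(p-1)})$, then $\liminf\mathrm{Err}_n>0$.*

*(b) If $bL=o(n^{1/(p-1)})$, then $\liminf\mathrm{Err}_n\ge1/2$.*

*Proof.* See Appendix A.3. ∎

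**Corollary 2.** *Let $\sigma$ and $G$ be as in Theorem 2. Suppose that $u<\sigma$, $\alpha_0<G(-1)$ and $\varepsilon\to0$. Then tests that are admissible for large $n$ and have $\mathrm{Err}_n\to0$ exist if and only if $bL/n^{1/(p-1)}\to\infty$.*

*Proof.* Necessity is Theorem 3(a), applied along a subsequence. For sufficiency, every sequence of datasets in $\mathcal D_p$ satisfies (A1)–(A3) with $J=1$ and $v_0=u^2$. Theorem 2 gives convergence to a continuous limit along every such sequence, so $\mathrm{Err}_n\to0$. Lemma 3 below gives admissibility. ∎

So $\sqrt n$ is the best possible threshold under three moments. The Barker test stays at that threshold even for bounded data, whereas the skewed corrections attain the optimum for each $p$.

## 6 ANALYSIS

We first expand the acceptance probability of a single test. We then compare a step with its opposite to find the drift of the chain, and finally pass from the drift to the stationary law. Throughout, put
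$$\delta=b\,m^{-p/2}.$$

### 6.1 THE ACCEPTANCE PROBABILITY OF ONE TEST

The expansion must account for the dependence between $\Delta^*$ and $s^2$, which changes both the size and the sign of the leading error.

**Lemma 3.** *Let $2\le b\le m$. Run Algorithm 1 on values $\Delta+b\xi_j$, where the $\xi_j$ are i.i.d. with*
$$\mathbb E\xi=0,\qquad b\,\mathbb E\xi^2\le v_0<\sigma^2,\qquad \mathbb E|\xi|^p\le Cm^{-p/2}.$$
*The expected batch size is $b(1+O(m^{-1/2}))$. The acceptance probability is*
$$G(\Delta)+\sum_{j=2}^{j_0}c_j\,G^{(j)}(\Delta)+O(\delta),$$
*where $j_0$ depends only on $p$ and the $c_j$ do not depend on $\Delta$. Moreover:*

*(a) Each $c_j$ is a polynomial of bounded degree in the moments $\gamma_k=m^{k/2}\mathbb E\xi^k$, $2\le k<p$. Its coefficients depend only on $b,m,p$ and are $O(m^{-1/2})$. Replacing $\xi$ by $-\xi$ multiplies $c_j$ by $(-1)^j$.*

*(b) If $p>3$, then $c_3=-\frac13\big(1-\frac3{2b}\big)\,b\,m^{-3/2}\gamma_3$. For all $p\ge3$ and odd $j\ge5$, $c_j=O(b\,m^{-5/2})$.*

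*All bounds are uniform in $\Delta,b,m$ and the law of $\xi$.*

*Proof.* See Appendix A.4. ∎

### 6.2 THE DRIFT

Put $z=\sqrt n(\theta-\hat\theta)$ and $\Psi(z)=n(\bar\ell(\hat\theta)-\bar\ell(\theta))\ge0$. Let $A(z,u)$ be the probability of accepting the move $z\to z+\varepsilon u$. Define
$$y=-\varepsilon\,u\cdot\nabla\Psi(z),\qquad D(y)=G(y)-G(-y).$$

**Lemma 4.** *Under (A1)–(A4), Lemma 3 applies to every proposed move. Uniformly in $z$ and in $u$ in the support of $U$, we have $A(z,u)=G(y)+o(1)$ and*
$$A(z,u)-A(z,-u)=(1+o(1))D(y)+\beta(z,u),\tag{1}$$
*where*
$$\beta(z,u)=2\sum_{j\ \mathrm{odd}}c_j(z,u)\,G^{(j)}(0)+O(\delta)+o(\varepsilon).\tag{2}$$

*Proof.* See Appendix A.5. ∎

The term $D(y)$ pulls the chain toward the mode, and it has order $\varepsilon$ in the bulk of the posterior. The term $\beta$ is a spurious force that competes with it.

### 6.3 THE STATIONARY DISTRIBUTION

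**Lemma 5.** *Assume (A1)–(A4). Let $r=r_n\ge1$ satisfy $r\varepsilon\to0$, $r/\sqrt n\to0$ and $1/r\to\tau$. Suppose that $\beta/(r\varepsilon)$ is uniformly bounded, and that*
$$\beta(rw,u)/(r\varepsilon)\to\beta_\infty(u)$$
*uniformly for bounded $w$ and for $u$ in the support of $U$. Then, under any stationary laws,*
$$z/r\Rightarrow\mathcal N(w_*,\tau^2\kappa J^{-1}),\qquad w_*=\frac{(\Gamma J)^{-1}\mathbb E[U\beta_\infty(U)]}{2G'(0)}.$$

*Proof.* See Appendix A.6. ∎

The theorems now follow from the identity
$$b\,m^{-k/2}/\varepsilon=\sqrt n\,m^{-(k-1)/2}.\tag{3}$$

*Proof of Theorem 1.* Since $b\ge2$, $\lambda_n$ is within a factor of four of $\sqrt n/m$. Since $p>3$ and $m\to\infty$, Lemma 3(b), (2) and (3) give
$$\beta(z,u)/\varepsilon=-\tfrac23\lambda_nG'''(0)\,\gamma_3(z,u)+o(\lambda_n)+o(1).$$
By (A2) and formula (9) in the Appendix, $\gamma_3$ is uniformly bounded and equals $T(u)+o(1)+O(|z|/\sqrt n)$.

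For (a), apply Lemma 5 with $r=1$ and $\beta_\infty=-\frac23\lambda G'''(0)T$. For (b), take $r=\lambda_n$. Then $r\varepsilon\le m^{-1/2}$, $r/\sqrt n\le1/m$ and $\tau=0$, and the lemma applies with $\beta_\infty=-\frac23G'''(0)T$. ∎

*Proof of Theorem 2.* Choose $\sigma$ and $X$ from Lemma 2 with $2k+1\ge j_0$, so that the sum in (2) vanishes. If $p\le5$ it is enough to take $k=1$, because the remaining terms are $O(bm^{-5/2})=O(\delta)$. In both cases (3) gives
$$\beta/\varepsilon=O\big(\sqrt n\,m^{-(p-1)/2}\big)+o(1)\to0$$
uniformly. Apply Lemma 5 with $r=1$, $\beta_\infty=0$ and $\kappa=1$. The batch size is given by Lemma 3. ∎

## 7 CONCLUSIONS AND DISCUSSIONS

In our setting, correctness of the stationary law is governed by the product $bL$ of batch size and passes per unit of diffusion time. The Barker correction requires $bL\gg\sqrt n$ whenever the skewness vector $\mathbb E[UT(U)]$ is nonzero. Under $p$ moments the worst-case optimum is $bL\gg n^{1/(p-1)}$. It is attained by a test that sees only the mean and variance of the batch.

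These results are asymptotic and concern stationary laws; we do not prove mixing-time bounds. Theorems 1 and 2 exclude unbounded proposals and tunings that regularly enlarge the batch, where optional stopping may contribute a further bias. Theorem 3 allows arbitrary stopping rules. It does not cover precomputed sampling weights, data-dependent control variates, gradient-based proposals or memory between steps. The momentum-based extension that Seita et al. suggest is therefore outside its scope.

## REFERENCES

B. von Bahr and C.-G. Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

R. Bardenet, A. Doucet and C. Holmes (2014). Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. *ICML*.

R. Bardenet, A. Doucet and C. Holmes (2017). On Markov chain Monte Carlo methods for tall data. *JMLR* 18. arXiv:1505.02827.

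A. A. Barker (1965). Monte Carlo calculations of the radial distribution functions for a proton-electron plasma. *Aust. J. Phys.* 18.

D. M. Ceperley and M. Dewing (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* 110. arXiv:physics/9812035.

F. Götze and C. Hipp (1978). Asymptotic expansions in the central limit theorem under moment conditions. *Z. Wahrsch. Verw. Gebiete* 42.

M. Heikkilä, J. Jälkö, O. Dikmen and A. Honkela (2019). Differentially private Markov chain Monte Carlo. *NeurIPS*. arXiv:1901.10275.

J. Johndrow, N. Pillai and A. Smith (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

A. D. Kennedy and J. Kuti (1985). Noise without noise: a new Monte Carlo method. *Phys. Rev. Lett.* 54.

A. Korattikara, Y. Chen and M. Welling (2014). Austerity in MCMC land: cutting the Metropolis-Hastings budget. *ICML*.

L. Mauri and G. Zanella (2024). Robust approximate sampling via stochastic gradient Barker dynamics. *AISTATS*. arXiv:2405.08999.

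S. Meyn and R. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

J. Negrea, J. Yang, H. Feng, D. Roy and J. Huggins (2022). Statistical inference with stochastic gradient algorithms. Preprint.

H. P. Rosenthal (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8.

D. L. Scharfetter and H. K. Gummel (1969). Large-signal analysis of a silicon Read diode oscillator. *IEEE Trans. Electron Devices* 16.

D. Seita, X. Pan, H. Chen and J. Canny (2016). An efficient minibatch acceptance test for Metropolis-Hastings. arXiv:1610.06848.

R. Zhang, A. F. Cooper and C. De Sa (2020). Asymptotically optimal exact minibatch Metropolis-Hastings. *NeurIPS*. arXiv:2006.11677.

# Appendix

## A PROOFS

### A.1 PROOF OF LEMMA 1

Let $f=G-S$, and let $V$ be a sum of three independent uniform variables on $[-\frac14,\frac14]$. Then
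$$\mathbb Ef'''(V)=8\big[f(\tfrac34)-3f(\tfrac14)+3f(-\tfrac14)-f(-\tfrac34)\big],$$
which is at most $0.064$ in absolute value. Since $\mathbb EV=0$ and $\mathbb EV^2=1/16$, Taylor's theorem gives $|\mathbb Ef'''(V)-f'''(0)|\le\sup|f^{(5)}|/32$.

Both $\phi^{(4)}$ and $S^{(5)}$ have nonnegative Fourier transforms, so their absolute values are largest at zero. As $G'$ is a mixture of translates of $\phi$,
$$\sup|f^{(5)}|\le3/\sqrt{2\pi}+1/4<1.45.$$
Hence $|f'''(0)|<0.11$, and $G'''(0)<-0.125+0.11<-0.01$. ∎

### A.2 PROOF OF LEMMA 2

Let $Y$ have a continuous balanced distribution function $g$, and put $X=-Y-\sigma^2/2$. Then
$$G(\Delta)=\mathbb E\,g(\Delta+\sigma Z-\sigma^2/2).\tag{4}$$
This function is balanced by the Gaussian change of measure that underlies the penalty method:
$$G(\Delta)=e^\Delta\,\mathbb E\big[e^{\sigma Z-\sigma^2/2}g(-\Delta-\sigma Z+\sigma^2/2)\big]=e^\Delta\,\mathbb E\,g(-\Delta-\sigma Z-\sigma^2/2)=e^\Delta G(-\Delta).$$

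**The case $k=1$.** Take $g(x)=\min(1,e^x)$, so that $Y=-E$. The same change of measure gives $G'(\Delta)=e^\Delta\Phi(-\Delta/\sigma-\sigma/2)$. Therefore
$$G'''(0)=\Phi(-\sigma/2)-\frac3{2\sigma}\phi(\sigma/2).$$
This vanishes exactly when $x\Phi(-x)/\phi(x)=3/4$ at $x=\sigma/2$. The left side equals $\int_0^\infty e^{-t-t^2/(2x^2)}\,dt$, which increases strictly from $0$ to $1$. So the root exists and is unique.

**General $k$.** We start from the function
$$B(x)=\frac x{1-e^{-x}}=\Big(\int_0^1e^{-xt}\,dt\Big)^{-1},$$
known from the drift-diffusion scheme of Scharfetter and Gummel (1969). It is smooth and balanced, has $B'>0$, and satisfies $B(x)-B(-x)=x$.

Let $g_0(x)$ equal $e^x$ for $x\le-1$, $B(x)/B(1)$ for $|x|\le1$, and $1$ for $x\ge1$. This is a continuous balanced distribution function. Choose a smooth even $\chi$, compactly supported in $(-1,1)$ and equal to $1$ near zero. For $a\in\mathbb R^k$ put
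$$g_a(x)=g_0(x)+\chi(x)\,e^{x/2}\sum_{i=1}^ka_ix^{2i}.$$
Each $g_a$ is balanced. It is a distribution function for small $|a|$, because $g_0'$ is bounded below on $(-1,1)$.

With $g=g_a$ in (4), the conditions $G^{(2j+1)}(0)=0$ for $1\le j\le k$ form a linear system $\mathsf M(\sigma)a=\mathsf v(\sigma)$. If $g$ is bounded and smooth near zero, each derivative of (4) at zero converges to the corresponding derivative of $g$ as $\sigma\to0$. To see this, split $g$ into a smooth compactly supported part and a bounded part vanishing near zero. The second part contributes $O(e^{-c/\sigma^2})$.

The odd part of $g_0$ is linear near zero, so $\mathsf v(\sigma)\to0$. The odd part of $e^{x/2}x^{2i}$ is $x^{2i+1}/2+O(x^{2i+3})$, so $\mathsf M(\sigma)$ converges to a triangular matrix with nonzero diagonal. For small $\sigma$ the system therefore has a solution, and this solution tends to zero. Any sufficiently small $\sigma$ proves the lemma. ∎

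### A.3 PROOF OF THEOREM 3

**Two datasets.** Let $p'=p/(p-1)\in(1,3/2]$ and fix $a>0$. Start from any dataset $x$ with mean zero and $\|x_i\|_p\le1/2$. Put
$$k=\big\lceil N(4a/\sqrt n)^{p'}\big\rceil,\qquad f=k/N.$$
Since $N\ge n$ and $p'<2$, for large $n$ we have $k\le N$ and
$$(4a/\sqrt n)^{p'}\le f\le2(4a/\sqrt n)^{p'}.$$

Form $x'$ by adding $a/(f\sqrt n)$ to $k$ of the points. The perturbation has $L^p$ norm $(a/\sqrt n)f^{-1/p'}\le1/4$, and so has norm at most $1/2$ after centering. Both datasets thus lie in $\mathcal D_p$. In the coordinate $z=\sqrt n\,\theta$, their posteriors are $\mathcal N(0,1)$ and $\mathcal N(a,1)$. The lattice spacing is $u\varepsilon$, which tends to zero because $\varepsilon^2\le m/n$.

**Acceptance probabilities.** Fix a window $I=[-w,w]$. For large $n$, every move inside $I$ has $|\Delta|\le1$ under both datasets. Run the test on $x$ and $x'$ with the same indices and the same internal randomness. The two runs agree unless the run on $x$ reads an altered index. By Wald's identity, this has probability at most $2bf$. Both acceptance probabilities are at least $\alpha_0$, so their logarithms differ by at most $2bf/\alpha_0$.

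**Stationary laws.** We may assume that stationary laws $\nu,\nu'$ exist. For a nearest-neighbor chain on a line, the stationary flows across an edge are equal in the two directions. The ratio of the masses of adjacent sites is therefore the ratio of the two acceptance probabilities. In particular, each law either vanishes on $I$ or charges every site of $I$.

If both laws charge $I$, then $\log(\nu'/\nu)$ changes by at most $4bf/\alpha_0$ across each of at most $2w/(u\varepsilon)$ edges. Using $b/\varepsilon=\sqrt{nm}$, its oscillation on $I$ is at most
$$\omega_n=\frac{8wbf}{\alpha_0u\varepsilon}\le Cw\,a^{p'}\Big(\frac m{n^{1/(p-1)}}\Big)^{1/2},$$
where $C$ depends only on $p,u,\alpha_0$. Hence, for intervals $I_0,I_1\subset I$,
$$\nu(I_0)\,\nu'(I_1)\le e^{\omega_n}\,\nu(I_1)\,\nu'(I_0).\tag{5}$$
This also holds if either law vanishes on $I$.

**Part (a).** Take $w=1$, $I_0=[-1,0)$ and $I_1=[0,1]$. Suppose that $\mathrm{Err}_n\to0$ along a subsequence. Passing to the limit in (5) gives, for every $a>0$,
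$$\psi(a):=\log\frac{\Pr(a+Z\in I_1)}{\Pr(a+Z\in I_0)}\le Ca^{p'},$$
with $C$ independent of $a$. But $\psi(0)=0$ and $\psi'(0)=\mathbb E[Z\mid Z\in I_1]-\mathbb E[Z\mid Z\in I_0]>0$. Since $p'>1$, this is a contradiction for small $a$.

**Part (b).** Take $w=2a$, $I_0=[-a/2,a/2)$ and $I_1=[a/2,3a/2]$. Now $\omega_n\to0$, and (5) implies
$$\nu(I_0)\,\nu'(I_1)\le e^{\omega_n}\big(1-\nu(I_0)\big)\big(1-\nu'(I_1)\big).$$
So one of $\nu(I_0)$ and $\nu'(I_1)$ is at most $1/2+o(1)$. Each interval has probability $1-2\Phi(-a/2)$ under the corresponding posterior. Thus $\liminf\mathrm{Err}_n\ge1/2-2\Phi(-a/2)$. Let $a\to\infty$. ∎

### A.4 PROOF OF LEMMA 3

We use two inequalities for independent centered variables $Y_j$:

- For $r\ge2$, $\mathbb E|\sum Y_j|^r\le C_r\big[(\sum\mathbb EY_j^2)^{r/2}+\sum\mathbb E|Y_j|^r\big]$ (Rosenthal, 1970).
- For $1\le r\le2$, $\mathbb E|\sum Y_j|^r\le2\sum\mathbb E|Y_j|^r$ (von Bahr and Esseen, 1965).

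Put $W_k=\sum_{j\le k}\xi_j$, $Q_k=\sum_{j\le k}\xi_j^2$ and $t_1=(v_0+\sigma^2)/2$.

**Step 1: the batch is rarely enlarged.** After $k$ rounds, $s^2\le Q_{kb}/k^2$. A further round therefore requires $Q_{kb}-\mathbb EQ_{kb}\ge k^2(\sigma^2-v_0)$. By the second inequality with $r=3/2$, this has probability $O(bm^{-3/2}k^{-2})$. Summing over $k$ and using $b\le m$ gives the expected batch size.

We also need the sharper bound
$$\Pr(Q_b>t_1)=O(\delta).\tag{6}$$
The probability that $|\xi_j|>1$ for some $j\le b$ is $O(\delta)$. For $\zeta_j=\xi_j^2\mathbf 1\{|\xi_j|\le1\}$, Rosenthal's inequality with $r=2(p-2)$ gives
$$\mathbb E\Big|\sum_{j\le b}(\zeta_j-\mathbb E\zeta_j)\Big|^r\le C\big[(b\,\mathbb E|\xi|^3)^{p-2}+b\,\mathbb E|\xi|^p\big]=O(\delta).$$
Here we used $2r\ge p$ and $(bm^{-3/2})^{p-3}\le m^{-(p-3)/2}$. Since $b\,\mathbb E\zeta\le v_0<t_1$, Markov's inequality proves (6).

**Step 2: removing the centering in $s^2$.** For $t<\sigma^2$ define
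$$H(x,t)=\Pr\big(x+\sqrt{\sigma^2-t}\,Z+X>0\big).$$
Then $H(\cdot,0)=G$ and $\partial_tH=-\frac12\partial^2H$, where $\partial$ is differentiation in $x$. Every derivative of $H$ is bounded on $0\le t\le t_1$.

The first batch has $\Delta^*=\Delta+W_b$ and $s^2=Q_b-W_b^2/b$. On the event $Q_b\le t_1$ the loop is not entered, and the added Gaussian has variance $(\sigma^2-Q_b)+W_b^2/b$. Represent its second part as $W_bZ'/\sqrt b$ with an independent standard normal $Z'$, and put $\rho=1+Z'/\sqrt b$. By (6), the acceptance probability is
$$\mathbb E\big[H(\Delta+\rho W_b,Q_b);\,Q_b\le t_1\big]+O(\delta).\tag{7}$$
In Steps 3 and 4 we condition on $Z'$. Constants there may grow polynomially in $|Z'|$, so they remain integrable.

**Step 3: adding one observation.** Let $q=\lceil p\rceil-1$, and let $f$ be $H$ or one of its $x$-derivatives. Define the Hermite polynomials by $e^{\rho v-v^2/2}=\sum_k\mathrm{He}_k(\rho)v^k/k!$. Since $\partial_tf=-\frac12\partial^2f$, the $k$th Taylor coefficient of $v\mapsto f(x+\rho v,t+v^2)$ at zero is $\mathrm{He}_k(\rho)\,\partial^kf(x,t)/k!$. For $0\le t\le t_1$ and every real $v$, it follows that
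$$f(x+\rho v,t+v^2)\,\mathbf 1\{t+v^2\le t_1\}=\sum_{k=0}^q\frac{v^k\,\mathrm{He}_k(\rho)}{k!}\,\partial^kf(x,t)+O\big(|v|^p+\mathbf 1\{t+v^2>t_1\}\big).\tag{8}$$
Indeed, if $t+v^2\le t_1$ then $|v|\le\sigma$, and the Taylor remainder is $O(|v|^{q+1})=O(|v|^p)$. Otherwise the left side is zero and the polynomial is $O(1+|v|^p)$.

Averaging the polynomial over $v=\xi$ gives $(1+R)f$, where
$$bR=\sum_{k=2}^qe_k\,\partial^k,\qquad e_k=b\,m^{-k/2}\,\gamma_k\,\mathrm{He}_k(\rho)/k!.$$
Let $\eta=\sqrt b/m\le m^{-1/2}$. Since $\mathrm{He}_2(\rho)=\rho^2-1=O(b^{-1/2})$, we have $e_2=O(\eta)$. For $k\ge3$ we have $e_k=O(bm^{-k/2})=O(\eta)$. Note also that $\eta^l\le b\,m^{-(l+2)/2}$ for $l\ge2$.

**Step 4: telescoping.** Let $l_0=\lceil p\rceil$ and $\Pi_k=\sum_{l=0}^{l_0}\binom klR^l$. For $k\le b$, these differential operators have bounded order and bounded coefficients. Pascal's rule gives
$$(1+R)\Pi_k=\Pi_{k+1}+\binom k{l_0}R^{l_0+1},$$
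and the last term has coefficients $O(\eta^{l_0+1}/b)=O(\delta/b)$. Set
$$F_k=\mathbb E\big[(\Pi_{b-k}H)(\Delta+\rho W_k,Q_k);\,Q_k\le t_1\,\big|\,Z'\big].$$
Condition on $\xi_1,\dots,\xi_{k-1}$ and apply (8) to each term of $\Pi_{b-k}H$. This yields
$$|F_k-F_{k-1}|=O\big(\delta/b+\Pr(Q_{k-1}\le t_1<Q_k)\big).$$
The events on the right are disjoint, and their union is $\{Q_b>t_1\}$. Summing and using (6) gives $F_b=(\Pi_bG)(\Delta)+O(\delta)$. By (7), the claimed expansion holds with the $c_j$ defined by
$$\mathbb E_{Z'}\Pi_b=1+\sum_{j=2}^{j_0}c_j\,\partial^j,\qquad j_0=ql_0.$$

**Step 5: the coefficients.** Each $c_j$ is a sum of boundedly many terms
$$\binom bl\,b^{-l}\,\mathbb E_{Z'}[e_{k_1}\cdots e_{k_l}],\qquad l\ge1,\quad k_1+\dots+k_l=j.$$
In such a term, the coefficient of $\gamma_{k_1}\cdots\gamma_{k_l}$ is $O(\eta^l)$. Replacing $\xi$ by $-\xi$ multiplies the term by $(-1)^j$. This proves (a).

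Only $l=1$ contributes to $c_3$, and $\mathbb E\,\mathrm{He}_3(\rho)=\mathbb E(\rho^3-3\rho)=-2+3/b$. This gives the stated value. For odd $j\ge5$ there are four kinds of term.

- Terms with $l=1$ are $O(bm^{-j/2})$.
- Terms with $l\ge3$ are $O(\eta^3)$.
- Terms with $l=2$ and some $k_i\ge4$ are $O(\eta\,bm^{-2})$.
- The product $e_2e_3$ has mean $O(b^2m^{-5/2})\cdot\mathbb E[(\rho^2-1)\mathrm{He}_3(\rho)]$. The last factor is $O(1/b)$, because the polynomial vanishes at $\rho=1$ and $\mathbb EZ'=0$.

Each of these is $O(bm^{-5/2})$, which proves (b). ∎

### A.5 PROOF OF LEMMA 4

For the move with direction $u$, the noise variable is
$$\xi=\frac{\Lambda_i-\Delta}b=m^{-1/2}\int_0^1u\cdot s_i(\theta+thu)\,dt.\tag{9}$$
Minkowski's inequality, (A2) and (A3) give the hypotheses of Lemma 3. They also show that, for the directions $\pm u$, the variable $\sqrt m\,\xi$ is within $O(h)$ of $\pm u\cdot s_i(\theta)$ in $L^p$. By Lemma 3(a),
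$$c_j(z,-u)=(-1)^jc_j(z,u)+O(h),$$
and $h=\varepsilon/\sqrt n=o(\varepsilon)$.

The Hessian of $\Psi$ is bounded, so the two log ratios are $\pm y+O(\varepsilon^2)$. Lemma 3 now gives $A(z,u)=G(y)+o(1)$ and
$$A(z,u)-A(z,-u)=D(y)+\sum_jc_j(z,u)\,D^{(j)}(y)+O(\delta)+o(\varepsilon).$$

The function $D$ is odd and increasing with $D'(0)>0$, so $|D(y)|\ge c\min(|y|,1)$. Its derivatives are bounded, and hence
$$|D^{(j)}(y)-D^{(j)}(0)|\le C\min(|y|,1)\le C|D(y)|.$$
Finally, $c_j=o(1)$, and $D^{(j)}(0)$ equals $2G^{(j)}(0)$ for odd $j$ and zero for even $j$. This proves (1) and (2). ∎

### A.6 PROOF OF LEMMA 5

Let $\mathcal P$ be the transition operator, and put $w=z/r$.

**Tightness.** By Taylor's theorem and the symmetry of $U$,
$$\mathcal P\Psi-\Psi=-\tfrac12\,\mathbb E\big[y\,(A(z,U)-A(z,-U))\big]+O(\varepsilon^2).$$
We have $yD(y)\ge c\min(y^2,|y|)$. Since $|\beta|\le Cr\varepsilon\to0$, for large $n$ we also have
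$$|y\beta|\le\tfrac c4\min(y^2,|y|)+Cr^2\varepsilon^2.$$
Since $U$ is bounded and $\Gamma\succ0$,
$$\mathbb E\min(y^2,|y|)\ge\mathbb E\frac{y^2}{1+|y|}\ge c\min\big(\varepsilon^2|\nabla\Psi|^2,1\big).$$
By (A1), $\nabla^2\Psi\succeq cI$ on a ball of radius $c\sqrt n$ about zero, and $\nabla^2\Psi\succeq0$ everywhere. Thus $|\nabla\Psi(z)|\ge c\min(|z|,\sqrt n)$. Combining these bounds with (1),
$$\mathcal P\Psi-\Psi\le r^2\varepsilon^2(C-cV_n),\qquad V_n=\min\big(|w|^2,\ n/r^2,\ (r\varepsilon)^{-2}\big).\tag{10}$$

Iterating (10) and using $\Psi\ge0$ gives $\limsup_k k^{-1}\sum_{t<k}\mathcal P^tV_n\le C/c$ pointwise. The function $V_n$ is bounded, so the reverse Fatou lemma gives $\int V_n\,d\nu_n\le C/c$ for every stationary $\nu_n$. Both caps in $V_n$ tend to infinity. The laws of $w$ are therefore tight, and each limit point $\nu$ has a finite second moment.

**The limiting generator.** Let $f$ be a smooth compactly supported function of $w$. A proposal changes $w$ by $\varepsilon U/r$, so
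$$\frac{\mathcal Pf-f}{\varepsilon^2}=\frac{\mathbb E[(A(z,U)-A(z,-U))\,U]}{2r\varepsilon}\cdot\nabla f+\frac{\mathbb E[A(z,U)\,U^{\mathsf T}\nabla^2f\,U]}{2r^2}+O(\varepsilon).$$
The left side vanishes outside a fixed compact set. On that set, (A1) and $r/\sqrt n\to0$ give $y=-r\varepsilon(U\cdot Jw+o(1))$. By Lemma 4, the expression converges uniformly to
$$\mathcal Lf=-G'(0)\,\big(\Gamma J(w-w_*)\big)\cdot\nabla f+\tfrac12\tau^2G(0)\operatorname{tr}(\Gamma\nabla^2f).$$
Stationarity gives $\int\mathcal Lf\,d\nu=0$.

**Identifying the limit.** Since $\nu$ has a finite first moment, a cutoff argument extends this identity to $f(w)=e^{it\cdot(w-w_*)}$. The characteristic function $\varphi$ of $w-w_*$ thus satisfies
$$G'(0)\,(J\Gamma t)\cdot\nabla\varphi(t)=-\tfrac12\tau^2G(0)\,(t^{\mathsf T}\Gamma t)\,\varphi(t).$$
So does $\varphi_0(t)=\exp(-\frac12\tau^2\kappa\,t^{\mathsf T}J^{-1}t)$. Hence $\varphi/\varphi_0$ is constant along each curve $s\mapsto e^{-sJ\Gamma}t$. These curves tend to zero, because $J\Gamma$ has positive eigenvalues. Therefore $\varphi=\varphi_0$ for every limit point, which proves the lemma. ∎

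**Existence of a stationary law.** For large $n$, (6) and Chebyshev's inequality show that $Q_b\le t_1$ and $|W_b|\le2\sigma$ hold together with probability at least $1/2$. Since $H$ is positive and continuous, acceptance probabilities are bounded below on compact sets. For the two kinds of proposal named in Section 2.1, the chain is therefore irreducible, on its lattice in the second case, and compact sets are petite.

Foster's criterion (Meyn and Tweedie, 2009, Chapter 11) gives such a chain a stationary law if some nonnegative function has drift that is bounded above everywhere and is at most a negative constant outside a petite set. By (10), $\Psi$ is such a function.
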